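# Constrained Moving Horizon Estimation Forgets Exponentially: Full-information Guarantees for Detectable Linear Systems with Truncated Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual estimator learning certifies that a learned estimate nearly solves a moving horizon problem. It leaves open whether that problem approximates the maximum a posteriori estimate based on all measurements. We prove that it does for uniformly detectable linear systems whose noises are independent, nondegenerate Gaussians truncated to arbitrary convex sets with nonempty interior. For data drawn from the model and horizons $M$ above a polynomial threshold, undiscounted moving horizon estimation is within $e^{-M/M_*}$ of full information estimation with probability at least $1-e^{-M/M_*}$. Here $M_*$ is polynomial in the dimensions and in explicit condition numbers. The bound is uniform in time and over all suitably weighted priors with error of order $\sqrt M$. It needs no assumption on the active constraints, and it is false for worst-case data. We also construct a primal-dual estimator that certifies feasibility and near-optimality for the full information problem itself. For bounded system matrices, windows of length logarithmic in the run length pass this test with high probability.

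## I. Introduction

Known bounds on disturbances are commonly modeled by truncating Gaussian noise to a convex set. The maximum a posteriori (MAP) trajectory of a linear system then solves a convex program called full information estimation (FIE). This program grows with every measurement. Moving horizon estimation (MHE) keeps a window of recent data and replaces the rest by a quadratic prior [2].

Cao et al. [1] learn the primal and dual solutions of the window problem offline and check their duality gap online. Their starting point is the MAP estimate, but their certificate concerns only the window cost. Relating the two requires an answer to a basic question: how much of the past does a constrained MAP estimate depend on?

Robust stability theory [3], [4] bounds the distance from an estimator to the true state. Under persistent noise, this does not show that MHE approaches FIE. Schiller, Grüne and Müller [5], [6] derive such comparisons from a turnpike property, which says that window solutions stay near the full solution away from the window ends. Exponential turnpike and sensitivity bounds are known under uniform controllability or constraint qualification conditions that involve the active constraints [7], [8]. In estimation the data select those constraints, so the designer cannot enforce these conditions. Related probabilistic results concern MAP paths without hard constraints [9] and filtering distributions with Gaussian process noise [10].

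The obstacle is real. Active constraints can form a rigid chain that transmits the effect of one measurement forever (Section VI). We show that the randomness of the process noise makes long chains exponentially unlikely, whatever the shape of the convex sets. For uniformly detectable linear systems with truncated Gaussian noise and the undiscounted cost, the contributions are the following.

1. MHE converges to FIE exponentially in the horizon, outside an event of exponentially small probability. The result covers prediction and smoothing, and both hard and soft constraints. It is uniform in time and over admissible priors, and its time constant is polynomial (Theorem 1).
2. For bounded system matrices, window solutions can be joined into an exactly feasible trajectory with a small duality gap for the full information problem. Over $T$ steps, windows of length $O(\log T)$ suffice with high probability. An accepted certificate is valid for every data record (Theorem 2).
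3. The constrained FIE error has a sub-Gaussian tail uniformly in time, without a stabilizability assumption under the constraints (Theorem 3).

To our knowledge, the first result was not previously available without regularity assumptions on the active set.

The proof compares two effects of softening the constraints by an amount $\eta$. Softening produces decay at a rate of order $\sqrt\eta$. Removing it costs a determinant, and a change of variables in the noise shows that this determinant grows only at a rate of order $\eta$. For small $\eta$ the decay wins. The ingredients are modeled on the Combes–Thomas estimate [11], Herman's subharmonicity argument [12], and the results of Thouless and Wegner on the density of states [13], [14]. The forms needed here are proved in full.

Section II sets up the problem, and Section III develops three lemmas on dual variables and sensitivity. Section IV gives the main theorem and the certified estimator. Sections V and VI contain the stability analysis and examples, and Section VII concludes.

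**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_W^2=x^*Wx$. Time intervals contain only integers. The projection onto a closed convex set $\Xi$ is $\Pi_\Xi$. The set $\Xi^\tau$ consists of the points whose closed $\tau$-ball lies in $\Xi$. The letter $c$ denotes a universal constant whose value may change.

## II. Problem Formulation

Consider
$$x_{t+1}=A_tx_t+\xi_t,\qquad y_t=C_tx_t+\zeta_t, \tag{1}$$
with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^m$. The noises are truncations of $\mathcal N(0,Q)$ and $\mathcal N(0,R)$ with $Q,R\succ0$. We work in the coordinates $Q^{-1/2}x$ and $R^{-1/2}y$, so that $Q$ and $R$ become identity matrices.

**Assumption 1.** The variables $x_0,\xi_0,\zeta_0,\xi_1,\dots$ are independent, and $x_0\sim\mathcal N(\bar x_0,W_0^{-1})$. The noises $\xi_t$ and $\zeta_t$ are standard Gaussians conditioned on closed convex sets $\Xi_\xi$ and $\Xi_\zeta$ with nonempty interior.

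Denote the Gaussian measures of these sets by $1/C_\xi$ and $1/C_\zeta$. Write $w_t=(\xi_t,\zeta_t)$ and $\Xi=\Xi_\xi\times\Xi_\zeta$.

**Assumption 2 (Uniform Detectability).** There are $\alpha\in(0,1]$ and symmetric matrices $0\preceq S_t\preceq I$, with $S_0\preceq W_0$, such that for all $t,e,u$,
$$\|u-A_te\|^2+\|C_te\|^2+\|e\|_{S_t}^2-\|u\|_{S_{t+1}}^2\ge\alpha(\|e\|^2+\|u\|^2). \tag{2}$$

**Remark 1.** A quadratic $\delta$-IOSS Lyapunov function, as used in [1], gives $\|u\|_P^2\le\gamma\|e\|_P^2+k(\|u-A_te\|^2+\|C_te\|^2)$ with $P\succ0$, $k>0$ and $0\le\gamma<1$. Then (2) holds with $S_t=(1+\gamma)P/(2k)$. Scaling $S_t$ and $\alpha$ down by a common factor preserves (2) and gives the normalization. In particular, every detectable time-invariant pair $(A,C)$ qualifies.

Constraints enter through $h(\xi,\zeta)=h_\xi(\xi)+h_\zeta(\zeta)$. Here $h_\xi$ and $h_\zeta$ are any closed convex functions with values in $[0,\infty]$ that vanish on $\Xi_\xi$ and $\Xi_\zeta$. *Hard constraints* means $h=\infty$ outside $\Xi$. For a trajectory $z$, let $w_t(z)=(z_{t+1}-A_tz_t,\;y_t-C_tz_t)$.

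**Problem 1 (Estimation on a Window).** Given $a<b$ and a prior $(\bar x,W)$ with $W\succeq S_a$, minimize over $z_a,\dots,z_b$
$$V_{a,b}(z)+\sum_{t=a}^{b-1}h(w_t(z)),\qquad V_{a,b}(z)=\tfrac12\|z_a-\bar x\|_W^2+\tfrac12\sum_{t=a}^{b-1}\|w_t(z)\|^2 .$$

Summing (2) shows that $V_{a,b}$ is $\alpha$-strongly convex. The true trajectory has finite cost, so there is a unique solution $\hat x^{[a,b]}$.

The FIE solution $\hat x_{\cdot|T}$ is the case $[a,b]=[0,T]$ with prior $(\bar x_0,W_0)$. With hard constraints it is the MAP trajectory, and Problem 1 is the MHE problem of [1] with discount factor one and the cost halved.

Fix $d$ and $\sigma\in(0,1]$ satisfying the first two conditions below, and define $\Gamma$:
$$d\ge n+m+\ln(C_\xi C_\zeta),\qquad \Pr\{\xi_t\in\Xi_\xi^{2\sigma}\}\ge\tfrac12,\qquad \Gamma=\frac d{\alpha\sigma}\ge2. \tag{3}$$
Such a $\sigma$ always exists. It measures the median distance from the process noise to the boundary of its support. Assumptions 1 and 2 are in force throughout.

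## III. Dual Variables and Sensitivity

### A. A dissipation inequality

We use the error $e_t=z_t-x_t$ as the variable and allow a force at each end of the window.

**Problem 2 (Error Problem with End Forces).** Given $s<s'$, a vector $\bar e$, a weight $W\succeq S_s$ and forces $f=(f^-,f^+)$, minimize
$$\tfrac12\|e_s-\bar e\|_W^2-\langle f^-,e_s\rangle-\langle f^+,e_{s'}\rangle+\sum_{t=s}^{s'-1}\Big(\tfrac12\|\hat w_t\|^2+h(\hat w_t)\Big),$$
where $\hat w_t=w_t+(e_{t+1}-A_te_t,\,-C_te_t)$.

Problem 1 is the case $f=0$, $\bar e=\bar x-x_a$. Almost surely each $w_t$ is interior to $\Xi$, so every term is continuous at $e=0$. By subdifferential calculus [17, Thms. 23.8 and 23.9], $e$ is optimal if and only if there are multipliers $(\lambda_t,\mu_t)\in\hat w_t+\partial h(\hat w_t)$ with
$$\lambda_{t-1}=A_t^{\mathrm T}\lambda_t+C_t^{\mathrm T}\mu_t\quad(s\le t<s'),\qquad \lambda_{s'-1}=f^+, \tag{4}$$
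where $\lambda_{s-1}:=W(e_s-\bar e)-f^-$. This is the adjoint equation in the dual problem of [1].

Let $\sigma_t=\min\{1,\operatorname{dist}(\xi_t,\mathbb R^n\setminus\Xi_\xi)\}$ and $\omega_t=2(1+\|w_t\|^2)$. Comparison with the untruncated Gaussian gives
$$\mathbb E e^{\omega_t/8}\le e^{1/4}C_\xi C_\zeta2^{(n+m)/2}\le e^d. \tag{5}$$
Define
$$F_t=\tfrac12\|e_t\|_{S_t}^2-\langle\lambda_{t-1},e_t\rangle,\qquad D_t=\sigma_t\|\lambda_t\|+\tfrac\alpha2\big(\|e_t\|^2+\|e_{t+1}\|^2\big).$$
Pairing multipliers with states in this way is classical in turnpike theory [15].

**Lemma 1 (Dissipation).** Every solution of (4) satisfies
$$F_{t+1}-F_t\le\omega_t-D_t, \tag{6}$$
$$F_s\le\tfrac12\|\bar e\|_W^2+\langle f^-,e_s\rangle,\qquad F_{s'}\ge-\langle f^+,e_{s'}\rangle. \tag{7}$$
Consequently,
$$\sum_{t=s}^{s'-1}\sigma_t\|\lambda_t\|\le\tfrac12\|\bar e\|_W^2+\frac{\|f\|^2}{2\alpha}+\sum_{t=s}^{s'-1}\omega_t. \tag{8}$$

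*Proof.* Put $\delta=\hat w_t-w_t$ and $\nu=(\nu^\xi,\nu^\zeta)=(\lambda_t,\mu_t)-\hat w_t$. Since $h\ge0$ vanishes on $\Xi$, we have $\langle\nu,\hat w_t-v\rangle\ge0$ for all $v\in\Xi$. Taking $v$ to be $w_t$ with $\xi_t$ moved a distance $\sigma_t$ along $\nu^\xi$ gives
$$\langle\nu,\delta\rangle\ge\sigma_t\|\nu^\xi\|\ge\sigma_t\|\lambda_t\|-\|w_t\|-\|\delta\|.$$
By (4),
$$\begin{aligned}\langle\lambda_t,e_{t+1}\rangle-\langle\lambda_{t-1},e_t\rangle&=\langle\hat w_t+\nu,\delta\rangle\\&\ge\|\delta\|^2-(1+\|w_t\|)\|\delta\|-\|w_t\|+\sigma_t\|\lambda_t\|\\&\ge\tfrac12\|\delta\|^2-\omega_t+\sigma_t\|\lambda_t\|.\end{aligned}$$
Applying (2) to $\|\delta\|^2$ proves (6). The end conditions in (4) and $W\succeq S_s$ give (7). For (8), sum (6) and use $\langle f,e\rangle\le\|f\|^2/(2\alpha)+\alpha\|e\|^2/2$ at both ends. ∎

### B. A determinant bound on sensitivity

For smooth $h$, the Hessian $H$ of Problem 2 has the form
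$$u^{\mathrm T}Hu=\|u_s\|_W^2+\sum_{t=s}^{s'-1}\Big(\|u_{t+1}-A_tu_t\|_{N_t}^2+\|u_t\|_{B_t}^2\Big), \tag{9}$$
with symmetric $N_t\succeq I$ and $B_t\succeq C_t^{\mathrm T}C_t$. The block $(H^{-1})_{ji}$ is the response at time $j$ to a force at time $i$. Usual decay estimates need upper bounds on $N_t$, and these are lost as the constraints become hard.

For a set of times $\mathcal M\subset[s,s'-1]$, put
$$Gu=(u_{t+1}-A_tu_t)_{t\in\mathcal M},\qquad N=\operatorname{diag}(N_t)_{t\in\mathcal M},\qquad K=N-NGH^{-1}G^{\mathrm T}N.$$
Let $U$ be the optimal value of Problem 2 as a function of $(\xi_t)_{t\in\mathcal M}$. The objective is jointly convex in $e$ and $\xi$, so $U$ is convex. By the implicit function theorem, $U$ is smooth and
$$\nabla_{\xi_t}U=\lambda_t,\qquad\nabla^2U=K\succeq0. \tag{10}$$

**Lemma 2 (Sensitivity Without Upper Curvature Bounds).** Let $s\le i<j\le s'$, $k=|\mathcal M\cap[i,j-2]|$ and $0<\eta\le\alpha$. Then
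$$\|(H^{-1})_{ji}\|\le\frac8\alpha\,\det(I+\eta K)\,\exp\Big(-\frac{k\sqrt{\alpha\eta}}{16}\Big).$$

The proof is in Appendix A.

### C. The noise controls the determinant

By (10), this determinant is the Jacobian of the map $\xi\mapsto\xi+\eta\lambda(\xi)$. An injective map that moves points only slightly cannot expand most of the probability mass by much. The noise density jumps at the boundary of $\Xi_\xi$, so we apply this observation to a regular component of it.

**Lemma 3 (Volume Bound).** Let $\ell=100\,d\ln\Gamma/\sigma$. On an enlarged probability space there is a random set $\mathcal M$ of *marked* times with the following properties.

1. The pairs $(\xi_t,\mathbf 1\{t\in\mathcal M\})$ are i.i.d. and independent of $x_0$ and $(\zeta_t)$. Each time is marked with probability at least $1/4$, and $\sigma_t\ge\sigma$ at marked times.
2. Let $J$ be a finite interval. Condition on $\mathcal M$, $x_0$ and all noises except $(\xi_t)_{t\in\mathcal M\cap J}$. For every convex $C^2$ function $U$ of these remaining variables and every $\eta>0$,
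$$\mathbb E\Big[\det(I+\eta\nabla^2U)\exp\Big(-\ell\eta\sum_{t\in\mathcal M\cap J}\|\nabla_{\xi_t}U\|\Big)\Big]\le\exp\big(|J|\,\Gamma^{-50}\big).$$

The proof is in Appendix B. The marks are used only in the analysis.

## IV. Primal-dual Estimation with Full-information Guarantees

### A. Offline horizon guarantees

For a horizon $M$, call a prior $(\bar x,W)$ at time $a$ *admissible* if
$$W\succeq S_a,\qquad\|\bar x-x_a\|_W^2\le dM.$$

**Theorem 1 (Exponential Forgetting Under Convex Constraints).** Let Assumptions 1 and 2 hold, and put
$$M_*=c_0\,n\,\Gamma^2\ln\Gamma,$$
where $c_0$ is a sufficiently large universal constant. Let $M\ge M_*\ln\Gamma$ be an integer. Let $0\le a\le j\le b\le T$ with $0<b-a\le2M$, and suppose that

1. either $j-a\ge M$ and the prior is admissible, or $a=0$ and the prior is $(\bar x_0,W_0)$;
2. either $b-j\ge M$, or $b=T$.

Then, with probability at least $1-e^{-M/M_*}$,
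$$\big\|\hat x_j^{[a,b]}-\hat x_{j|T}\big\|\le e^{-M/M_*}. \tag{11}$$
In the first case of condition 1, (11) holds on one such event for all admissible priors simultaneously. The constants do not depend on $T$ or $h$.

See Appendix D for the proof. The choice $a=T-M$, $j=b=T$ is ordinary MHE. The choice $[a,b]=[j-M,j+M]$ is fixed-lag smoothing, and it gives a probabilistic form of the turnpike property studied in [5], [6].

**Corollary 1 (From the Window Gap to the MAP Estimate).** Use hard constraints. Let $\epsilon,\beta\in(0,1)$ and $T\ge M\ge M_*\ln(\Gamma/(\epsilon\beta))$. With probability at least $1-\beta$, the following holds for every admissible prior. Each feasible trajectory $z$ on $[T-M,T]$ whose window duality gap is at most $\Delta$ satisfies
$$\|z_T-\hat x_{T|T}\|\le\sqrt{2\Delta/\alpha}+\epsilon.$$

*Proof.* Weak duality and strong convexity give $\frac\alpha2\|z-\hat x^{[T-M,T]}\|^2\le\Delta$. Now apply (11). ∎

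**Remark 2.** Because (11) is simultaneous over priors, the prior may depend on the data in the window and on earlier learned outputs. It may also come from an exponentially stable linear observer with bounded gain. The error of such an observer is sub-Gaussian uniformly in time. With a bounded weight $W\succeq S_a$, this prior is therefore admissible outside an event of probability exponentially small in $M$.

### B. Online certificate for the full problem

Let $\tilde x_0,\dots,\tilde x_t$ be any trajectory, put $\tilde w_i=w_i(\tilde x)$, and choose any $\nu_0,\dots,\nu_{t-1}\in\mathbb R^{n+m}$. Set $(\lambda_i,\mu_i)=\tilde w_i+\nu_i$, with $\lambda_{-1}=W_0(\tilde x_0-\bar x_0)$ and $(\lambda_t,\mu_t)=0$. Define
$$r_i=\lambda_{i-1}-A_i^{\mathrm T}\lambda_i-C_i^{\mathrm T}\mu_i,\qquad\mathrm{Gap}_t=\sum_{i=0}^{t-1}\sup_{v\in\Xi}\langle\nu_i,v-\tilde w_i\rangle+\frac1{2\alpha}\sum_{i=0}^t\|r_i\|^2. \tag{12}$$

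**Lemma 4 (Certificate).** For any data record, suppose that every $\tilde w_i$ lies in $\Xi$. Then the MAP trajectory satisfies
$$\tfrac\alpha2\|\tilde x-\hat x_{\cdot|t}\|^2\le V_{0,t}(\tilde x)-V_{0,t}(\hat x_{\cdot|t})\le\mathrm{Gap}_t.$$

*Proof.* The Lagrangian $\mathcal L(z)=V_{0,t}(z)-\sum_i\sup_{v\in\Xi}\langle\nu_i,v-w_i(z)\rangle$ is at most $V_{0,t}(z)$ for feasible $z$. If the gap is finite, $\mathcal L$ is $\alpha$-strongly convex with gradient $r$ at $\tilde x$. Hence $\min\mathcal L\ge\mathcal L(\tilde x)-\|r\|^2/(2\alpha)$, which is the second inequality. The first follows from strong convexity. ∎

Lemma 4 is weak duality. The difficulty is to pass this test without revisiting old states.

### C. Primal-dual full information estimation

The algorithm uses slightly tightened soft constraints,
$$h(w)=\operatorname{dist}(w,\Xi^\tau)^2/(2\kappa). \tag{13}$$

> **Algorithm 1: Primal-dual FIE**
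>
> **Input:** $M,\tau,\kappa,\Delta$.
>
> **Online application** (for $t=1,2,\dots$)
> 1. If $t\le2M$, solve Problem 1 with (13) on $[0,t]$, using the prior $(\bar x_0,W_0)$. Store the solution as $\tilde x$.
> 2. If $t>2M$, solve it on $[t-2M,t]$, using the prior $(\tilde x_{t-2M},I)$. Overwrite only $\tilde x_{t-M},\dots,\tilde x_t$.
> 3. Update $\tilde w_i$, the multipliers $\nu_i=(\tilde w_i-\Pi_{\Xi^\tau}\tilde w_i)/\kappa$, and the sums in (12).
> 4. Accept if all $\tilde w_i\in\Xi$ and $\mathrm{Gap}_t\le\Delta$. Otherwise take the output of a backup FIE solver, leaving $\tilde x$ unchanged.

Apart from the backup, each step solves one window problem and changes $O(M)$ terms of the certificate.

**Theorem 2 (Certified FIE with Logarithmic Windows).** Let Assumptions 1 and 2 hold, with $\|A_t\|,\|C_t\|,\|W_0\|\le L$ for some $L\ge1$. Choose $\sigma$ small enough that also $\Pr\{\zeta_t\in\Xi_\zeta^{2\sigma}\}\ge1/2$. For $T\ge1$ and $\Delta,\beta\in(0,1)$, set
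$$\bar V=\frac{12dT}\beta,\quad\tau'=\frac{\beta\sigma}{24dT},\quad\tau=\frac{\tau'\Delta}{8\bar V},\quad\kappa=\frac{\tau^2}{2\bar V},\quad\epsilon_0=\frac{\kappa\sqrt{\alpha\Delta/T}}{32L^2}.$$
Suppose that every window solution is computed to Euclidean error at most $\epsilon_0$, and that
$$M\ge c\,M_*\ln\frac{T\,\Gamma L}{\Delta\beta}.$$
Then, with probability at least $1-\beta$, Algorithm 1 accepts at every time $t\le T$. For every data record, an accepted trajectory is feasible and $\Delta$-suboptimal for the hard-constrained full information problem.

See Appendix E for the proof. The window solver may be any numerical or learned map with the stated accuracy. The validity of an accepted certificate does not depend on that accuracy.

## V. Stability Analysis

The next theorem rests only on Lemma 1. It supplies the time-uniform bounds used to prove Theorems 1 and 2.

**Theorem 3 (Stability of Undiscounted Constrained FIE).** Let Assumptions 1 and 2 hold. For $0\le a<b\le T$ and $u\ge0$, the FIE solution and any choice of its multipliers satisfy
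$$\Pr\Big\{\sum_{t=a}^{b-1}D_t>1600\,d\Gamma+8d(b-a)+80du\Big\}\le144e^{-u}. \tag{14}$$
In particular, for every $0\le j\le T$,
$$\Pr\Big\{\|\hat x_{j|T}-x_j\|^2>\frac{160d}\alpha(21\Gamma+u)\Big\}\le144e^{-u}. \tag{15}$$

The proof is in Appendix C. The system may be unstable, and the noise sets may be bounded or unbounded.

## VI. Examples

**One-sided noise.** Suppose that both noise sets are orthants. One may then take $d=2(n+m)$ and $\sigma=1/(4(n+m))$, so that $\Gamma=8(n+m)^2/\alpha$. This includes the double integrator simulated in [1], where the most likely noise value is a vertex of the constraint set.

**The exponential form is best possible.** Take $A=C=W=1$ and no constraints. The Kalman recursion has variances $P_t\le2$, and the prior mean enters the last estimate with coefficient $\prod_t(1+P_t)^{-1}\ge3^{-M}$. No bound that is uniform over admissible priors can therefore decay faster than exponentially.

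**Random data are necessary.**

**Proposition 1.** Take $A=C=W_0=1$, $\bar x_0=0$ and hard constraints $\Xi_\xi=\Xi_\zeta=[-1,1]$. For every $T\ge3$ there are two feasible data records that differ only in $y_0$ and whose estimates $\hat x_{T|T}$ differ by at least $1/3$.

*Proof.* Let $y_t=t$ for $t\ge1$. For any $y_0$, optimality gives $\hat x_{T|T}=\hat x_{T-1|T}$.

If $y_0=-2$, the constraints give $z_0\le-1$, $z_{t+1}\le z_t+1$ and $z_t\ge t-1$ for $1\le t<T$. They force $z_t=t-1$ for $t<T$, so $\hat x_{T|T}=T-2$.

If $y_0=-1$, put $v_t=z_t-t$. Up to a constant, twice the cost is $\mathcal Q(v)+2v_{T-1}$, where
$$\mathcal Q(v)=2v_0^2+\sum_{t=1}^{T-1}\big(v_t^2+(v_t-v_{t-1})^2\big)\ge\tfrac32v_{T-1}^2.$$
The point $v=0$ is feasible, so optimality along the segment to $0$ gives $\mathcal Q(v)\le-v_{T-1}$. Hence $v_{T-1}\ge-2/3$ and $\hat x_{T|T}\ge T-5/3$. ∎

Thus no function of a window that omits $y_0$ approximates FIE to error below $1/6$ on all feasible records, however long the window is.

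## VII. Conclusions

For uniformly detectable linear systems with convexly truncated Gaussian noise, constrained MAP estimation can have infinite memory on particular records. On data from the model, its memory fades exponentially with a polynomial time constant. A window duality gap then bounds the distance to the MAP estimate with high probability, and logarithmic windows suffice to certify the full problem.

The universal constants are very large, so the results describe scaling and are not tuning rules. The proof needs full-dimensional process noise. It does not cover separate state constraints, nonlinear dynamics, or the training of the window solver.

## Appendix

### A. Proof of Lemma 2

Let $z=\eta e^{\mathrm i\vartheta}$ with $|\vartheta|<\pi$, and put $\chi=\cos(\vartheta/2)$. Define $\tilde N_t=(N_t^{-1}+zI)^{-1}$ for $t\in\mathcal M$, and $\tilde N_t=N_t$ otherwise. Let $H(z)$ be the matrix in (9) with $\tilde N_t$ in place of $N_t$.

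*Step 1: decay for the softened problem.* For $x\in(0,1]$, the argument of $x+z$ lies between $0$ and $\vartheta$, and $\eta\chi\le|x+z|\le2$. The matrix $\tilde N_t$ is normal, so its modulus satisfies
$$\operatorname{Re}\big(e^{\mathrm i\vartheta/2}v^*\tilde N_tv\big)\ge\chi\,v^*|\tilde N_t|v,\qquad|\tilde N_t|\succeq\tfrac12I. \tag{16}$$
For $t\in\mathcal M$ we also have $|\tilde N_t|\preceq I/(\eta\chi)$.

For a complex trajectory $u$, put $v_t=u_{t+1}-A_tu_t$ and
$$\varepsilon_t=v_t^*|\tilde N_t|v_t+u_t^*B_tu_t,\qquad E_t=\sum_{l=t}^{s'-1}\varepsilon_l+\tfrac14\|u_t\|_{S_t}^2\ge0.$$
Inequality (2) extends to complex vectors and gives
$$E_t-E_{t+1}\ge\tfrac12\varepsilon_t+\tfrac\alpha4\big(\|u_t\|^2+\|u_{t+1}\|^2\big). \tag{17}$$
Thus $|u^*H(z)u|\ge\chi E_s\ge\chi\alpha\|u\|^2/4$, and $H(z)$ is invertible.

Now let $H(z)u$ be a unit vector supported at time $i$. Then $\chi E_s\le\|u_i\|\le2\sqrt{E_s/\alpha}$, so $E_s\le4/(\alpha\chi^2)$. For $i\le t<s'$, multiply each block row $l>t$ by $u_l^*$ and sum. This gives
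$$u_{t+1}^*\tilde N_tv_t+\sum_{l=t+1}^{s'-1}\big(v_l^*\tilde N_lv_l+u_l^*B_lu_l\big)=0.$$
If $t\in\mathcal M$, then (16) and (17) imply
$$E_{t+1}\le\frac{\|u_{t+1}\|\sqrt{\varepsilon_t}}{\sqrt{\eta\chi^3}}+\frac{\|u_{t+1}\|^2}4\le\Big(\sqrt{\frac2{\alpha\eta\chi^3}}+\frac1\alpha\Big)(E_t-E_{t+1})\le\frac{3(E_t-E_{t+1})}{\chi^2\sqrt{\alpha\eta}}.$$
The last step uses $\eta\le\alpha$. Since $1+x/3\ge e^{x/4}$ on $[0,1]$, we get $E_{t+1}\le E_t\exp(-\chi^2\sqrt{\alpha\eta}/4)$ at these times. At all other times $E_{t+1}\le E_t$. Finally $\|u_j\|^2\le4E_{j-1}/\alpha$, so
$$\|(H(z)^{-1})_{ji}\|\le\frac4{\alpha\chi}\exp\Big(-\frac{k\chi^2\sqrt{\alpha\eta}}8\Big). \tag{18}$$

*Step 2: removing the softening.* We have $H(z)=H-zG^{\mathrm T}N(I+zN)^{-1}NG$. The Woodbury identity gives
$$H(z)^{-1}=H^{-1}+zH^{-1}G^{\mathrm T}N(I+zK)^{-1}NGH^{-1}.$$
For real unit vectors $g$ and $g'$, the function
$$\Psi(z)=\det(I+zK)\;g^{\mathrm T}(H(z)^{-1})_{ji}\,g'$$
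therefore extends to a polynomial, with $\Psi(0)=g^{\mathrm T}(H^{-1})_{ji}g'$. By Jensen's formula, $\ln|\Psi(0)|$ is at most the mean of $\ln|\Psi|$ on the circle $|z|=\eta$.

On that circle $|\det(I+zK)|\le\det(I+\eta K)$, because $K\succeq0$. The mean of $\chi^2$ is $1/2$, and the mean of $-\ln\chi$ is $\ln2$. Inserting (18) proves the lemma. ∎

### B. Proof of Lemma 3

Let $p_0$ be the standard Gaussian density on $\mathbb R^n$, and put $\mathcal K=\{v\in\Xi_\xi^{2\sigma}:\|v\|\le3\sqrt d\}$. By (3) and (5), $\Pr\{\xi_t\in\mathcal K\}\ge1/2-e^{-5d/4}\ge1/4$. Define
$$q(z)=\sup_{v\in\mathcal K}p_0(v)e^{-\ell\|z-v\|},\qquad q_0(z)=q(z)\,\mathbf 1\{\operatorname{dist}(z,\mathcal K)\le\sigma\}.$$
Then $\ln q$ is $\ell$-Lipschitz, $q\ge p_0$ on $\mathcal K$, and $q_0$ is supported in $\Xi_\xi^\sigma$. On the ball of radius $3\sqrt d+1\le\ell$, the function $\ln p_0$ is $\ell$-Lipschitz. Hence $q_0\le p_0$.

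Using independent auxiliary randomness, mark time $t$ with probability $q_0(\xi_t)/p_0(\xi_t)$. Property 1 follows. Given the marks, the marked noises are independent with density $q_0/\int q_0$.

If $\operatorname{dist}(z,\mathcal K)>\sigma$ and $v\in\mathcal K$, then
$$\ell\|z-v\|\ge\ell\sigma/2+\sqrt n\,\|z-v\|\ge\ell\sigma/2+\|z\|_1-3d.$$
Integration gives $\int(q-q_0)\le e^{3d-\ell\sigma/2}$. Also $\int q_0\ge1/(4C_\xi)\ge e^{-d}$. Therefore
$$\frac{\int q}{\int q_0}\le1+e^{4d-50d\ln\Gamma}\le1+\Gamma^{-50}. \tag{19}$$

Let $k=|\mathcal M\cap J|$. By convexity, the map $\xi\mapsto\xi+\eta\nabla U(\xi)$ is injective. Moreover,
$$q_0(\xi_t)\,e^{-\ell\eta\|\nabla_{\xi_t}U\|}\le q(\xi_t+\eta\nabla_{\xi_t}U).$$
The expectation in property 2 is thus at most
$$\Big(\int q_0\Big)^{-k}\int\det(I+\eta\nabla^2U)\prod_tq(\xi_t+\eta\nabla_{\xi_t}U)\,\mathrm d\xi\le\Big(\frac{\int q}{\int q_0}\Big)^k,$$
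by a change of variables. Now apply (19). ∎

### C. Proof of Theorem 3

Put $F_*=800d\Gamma$. If $\sigma_t\ge\sigma$ and $D_t\le80d$, then
$$|F_{t+1}|\le\tfrac12\|e_{t+1}\|^2+\|\lambda_t\|\|e_{t+1}\|\le\frac{80d}\alpha+\frac{80d}\sigma\sqrt{\frac{160d}\alpha}\le F_*.$$
In every other case, (6) gives $F_{t+1}-F_t\le X_t$, where $X_t=\omega_t-80d\,\mathbf 1\{\sigma_t\ge\sigma\}$. So in all cases
$$F_{t+1}\le\max\{F_*+\omega_t,\;F_t+X_t\},\qquad-F_t\le\max\{F_*+\omega_t,\;-F_{t+1}+X_t\}.$$

Define two recursions of Lindley type [16]:
$$Z_0=\tfrac12\|\bar x_0-x_0\|_{W_0}^2,\qquad Z_{t+1}=\max\{F_*+\omega_t,\;Z_t+X_t\},$$
$$Y_T=0,\qquad Y_t=\max\{F_*+\omega_t,\;Y_{t+1}+X_t\}.$$
By (7) and induction, $F_t\le Z_t$ and $-F_t\le Y_t$. The variable $Z_t$ depends only on $x_0$ and the noise before time $t$. The variable $Y_t$ depends only on the noise from time $t$ on.

Let $\theta=1/(80d)$. By (5) and Jensen's inequality, $\mathbb Ee^{2\theta\omega_t}\le e^{0.2}$ and $\mathbb Ee^{\theta\omega_t}\le e^{0.1}$. By (3) and Cauchy–Schwarz,
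$$\mathbb Ee^{\theta X_t}\le e^{0.1}\sqrt{(1+e^{-2})/2}<0.9.$$
Hence $\mathbb Ee^{\theta Z_{t+1}}\le1.2e^{\theta F_*}+0.9\,\mathbb Ee^{\theta Z_t}$. Since $\mathbb Ee^{\theta Z_0}=(1-\theta)^{-n/2}\le2$, induction gives $\mathbb Ee^{\theta Z_t}\le12e^{\theta F_*}$. The same argument, run backward, gives the same bound for $Y_t$.

Summing (6) yields
$$\sum_{t=a}^{b-1}D_t\le Z_a+\sum_{t=a}^{b-1}\omega_t+Y_b.$$
The three terms on the right are independent. Their sum therefore has exponential moment at $\theta$ at most $144\exp(2\theta F_*+0.1(b-a))$, and Markov's inequality gives (14). Taking a single stage adjacent to $j$ gives (15). ∎

### D. Proof of Theorem 1

Call an end of the window *cut* if the first alternative in condition 1 or 2 applies to it, and *shared* otherwise. If both ends are shared, the two problems coincide. We may therefore assume that at least one end is cut.

*Step 1: reference problems.* Let $l=\lfloor M/3\rfloor$. For a cut left end, define
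$$J_1=[j-M,\,j-M+l-1],\qquad J_2=[j-1-l,\,j-2].$$
For a cut right end, define
$$J_3=[j,\,j+l-1],\qquad J_4=[j+M-l,\,j+M-1].$$
Consider Problem 2 on $[s,s']$ with the following end data.

- At a cut left end, $s-1\in J_1$, $(\bar e,W)=(0,S_s)$, and $f^-$ is free.
- At a shared left end, $s=0$, $(\bar e,W)=(\bar x_0-x_0,W_0)$, and $f^-=0$.
- At a cut right end, $s'-1\in J_4$ and $f^+$ is free.
- At a shared right end, $s'=T$ and $f^+=0$.

There are at most $M^2$ pairs $(s,s')$. For each pair, write $e(f)$ for the solution. By strong convexity, it is $1/\alpha$-Lipschitz in $f$. Put $R_0=\sqrt{\alpha dM}$.

Let $\Omega$ be the event that
$$\sum_{t=a}^{b-1}\omega_t\le32dM,\qquad\|\bar x_0-x_0\|_{W_0}^2\le dM,$$
and each interval $J_i$ defined above contains at least $M/32$ marked times. By (5), the chi-square tail bound and Hoeffding's inequality, $\Pr(\Omega^{\mathrm c})\le ce^{-M/128}$.

*Step 2: one fixed force.* Assume first that $h$ is smooth. Fix $(s,s')$ and a deterministic $f$ with $\|f\|\le R_0$. On $\Omega$, (8) gives
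$$\sum_{t\in\mathcal M\cap[s,s'-1]}\|\lambda_t\|\le33dM/\sigma.$$
Choose
$$\sqrt\eta=\frac{\sqrt\alpha\,\sigma}{33\cdot2^{10}\,\ell d},\qquad\rho=2^{-11}\sqrt{\alpha\eta}.$$
Then $\eta\le\alpha$ and $33\ell\eta d/\sigma=2\rho$. Also $1/\rho\le2^{33}\Gamma^2\ln\Gamma$, which implies $2\Gamma^{-50}\le\rho$.

Let $K$ correspond to the marked times in $[s,s'-1]$. Lemma 3 and (10) give
$$\mathbb E\big[\mathbf 1_\Omega\det(I+\eta K)\big]\le e^{3\rho M}.$$
At a cut left end, $J_2\subset[s,j-2]$. On $\Omega$, the exponential factor in Lemma 2 is therefore at most $e^{-4\rho M}$, and
$$\mathbb E\big[\mathbf 1_\Omega\|(H^{-1})_{js}\|\big]\le\frac8\alpha e^{-\rho M}.$$
At a cut right end the same bound holds for $(H^{-1})_{js'}$, because $H$ is symmetric and $J_3\subset[j,s'-2]$. These blocks are the derivatives of $e_j(f)$ with respect to $f^-$ and $f^+$. Integrating along the segment from $0$ to $f$ yields
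$$\mathbb E\big[\mathbf 1_\Omega\|e_j(f)-e_j(0)\|\big]\le\frac{16R_0}\alpha e^{-\rho M}. \tag{20}$$

*Step 3: nonsmooth constraints.* The functions $\inf_v\{h_\xi(v)+k\|\cdot-v\|\}$ are convex, nonnegative and $k$-Lipschitz. They vanish on $\Xi_\xi$ and increase to $h_\xi$ as $k\to\infty$. Mollify the $k$th function at radius $k^{-2}$. Then compose it with a smooth convex nondecreasing function that vanishes on $(-\infty,1/k]$ and is within $2/k$ of the identity on $[0,\infty)$. The result is smooth, convex, nonnegative and zero on $\Xi_\xi$. The two operations change the function by at most $3/k$. Treat $h_\zeta$ in the same way.

The resulting minimizers converge to $e(f)$. Indeed, they are bounded by strong convexity and comparison with $e=0$. By monotone convergence, every limit point minimizes the original objective. The event $\Omega$ does not depend on $h$, so Fatou's lemma extends (20) to every $h$ allowed in Section II.

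*Step 4: all forces at once.* Put $\epsilon=3e^{-\rho M/(6n)}$, which is at most $1$ when $c_0$ is large. Take an $\epsilon R_0$-net of the ball $\|f\|\le R_0$ with at most $(3/\epsilon)^{2n}$ points. Apply Markov's inequality to (20) at level $\epsilon R_0/\alpha$, and sum over the net and the pairs $(s,s')$. The total failure probability is at most
$$M^2(3/\epsilon)^{2n}\,\frac{16}\epsilon\,e^{-\rho M}\le6M^2e^{-\rho M/2}.$$
On the rest of $\Omega$, the Lipschitz bound gives
$$\|e_j(f)-e_j(f')\|\le4\epsilon R_0/\alpha \tag{21}$$
for all pairs $(s,s')$ and all $\|f\|,\|f'\|\le R_0$. These forces may now depend on the data.

*Step 5: both estimators solve a reference problem.* Apply (14) with $u=M/80$. For $M\ge1600\Gamma$, the FIE solution satisfies $\sum_{t=a}^{b-1}D_t\le18dM$ outside an event of probability $144e^{-M/80}$. On $\Omega$, (6) and (7) bound the corresponding sum for the window solution by $33dM$, for every permitted prior.

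At each cut end, the interval $J_1$ or $J_4$ therefore contains a marked time at which $D_t\le1632d$ for both solutions. Take these times as $s-1$ and $s'-1$. By (4), the restriction of each solution to $[s,s']$ solves the reference problem. Its forces at the cut ends are
$$f^-=S_se_s-\lambda_{s-1},\qquad f^+=\lambda_{s'-1}.$$
They satisfy
$$\|f\|^2\le c\Big(\frac d\alpha+\frac{d^2}{\sigma^2}\Big)\le c\,\alpha d\,\Gamma^2,$$
which is at most $R_0^2$ when $M\ge c\Gamma^2$. Now (21) gives
$$\|\hat x_j^{[a,b]}-\hat x_{j|T}\|\le12\sqrt{dM/\alpha}\;e^{-\rho M/(6n)}$$
outside an event of probability at most $ce^{-M/128}+6M^2e^{-\rho M/2}$. This event does not depend on the prior.

Finally, $n\le\Gamma$, $d/\alpha\le\Gamma$ and $1/\rho\le2^{33}\Gamma^2\ln\Gamma$. For large $c_0$ and $M\ge M_*\ln\Gamma$, both the error and the failure probability are therefore at most $e^{-\rho M/(12n)}\le e^{-M/M_*}$. ∎

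### E. Proof of Theorem 2

The last assertion is Lemma 4. It remains to prove acceptance.

*Step 1: the true noise has a margin.* As in Appendix B, choose $v_0\in\Xi_\xi^{2\sigma}$ with $\|v_0\|^2\le9d$. For $p=\tau'/(2\sigma)$, the set $(1-p)\Xi_\xi+pv_0$ lies in $\Xi_\xi^{\tau'}$. Since $\|(1-p)v+pv_0\|^2\le\|v\|^2+9dp$, a change of variables shows that this set has probability at least
$$(1-p)^ne^{-9dp/2}\ge1-3d\tau'/\sigma.$$
The same argument applies to $\zeta_t$. Hence $w_i\in\Xi^{\tau'}$ for all $i<T$, with probability at least $1-\beta/4$.

By (5), the true trajectory satisfies $\mathbb EV_{0,T}(x)\le3dT$. So $V_{0,T}(x)\le\bar V$ with probability at least $1-\beta/4$.

*Step 2: the stored trajectory is nearly stationary.* Condition on $w_i\in\Xi^\tau$ for all $i<T$. The noise then satisfies Assumption 1 for the tightened sets, with parameters $2d$ and $\sigma/2$. The function (13) vanishes on those sets. Theorems 1 and 3 therefore apply, with $\Gamma$ replaced by $4\Gamma$.

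Let $x^\circ_{\cdot|t}$ be the FIE solution with (13). For $t\le2M$, the stored trajectory is within $\epsilon_0$ of it by hypothesis. At a time $t>2M$, the stored value $\tilde x_j$ comes from the window

- $[0,2M]$, with the original prior, if $j\le M$;
- $[j-M,j+M]$, if $M<j\le t-M$;
- $[t-2M,t]$, if $j>t-M$.

Each of these windows meets the conditions on $a$ and $b$ in Theorem 1. Apply that theorem, and (15) with $u=\alpha M/1280$, to all pairs $j\le t\le T$. By the choice of $M$, the total failure probability is at most $\beta/2$. Outside this event, every error in (11) is at most $\epsilon_0$, and $\|x^\circ_{j|t}-x_j\|\le\frac12\sqrt{2dM}$.

We claim that $\|\tilde x_j-x^\circ_{j|t}\|\le2\epsilon_0$, and argue by induction on $j$. The prior used for $\tilde x_j$ is either the original prior or a stored value $\tilde x_a$, with $a<j$, that is no longer overwritten. In the second case the induction hypothesis gives $\|\tilde x_a-x_a\|\le\sqrt{2dM}$, so the prior is admissible. Then (11) and the solver tolerance prove the claim.

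With the multipliers of Algorithm 1, $r$ is the gradient of the soft FIE objective at $\tilde x$. This gradient is $11L^2/\kappa$-Lipschitz and vanishes at $x^\circ_{\cdot|t}$. Therefore
$$\|r\|\le\frac{22L^2\epsilon_0\sqrt{2T}}\kappa\le\sqrt{\alpha\Delta}. \tag{22}$$
The margin event of Step 1 is contained in the conditioning event. So (22) and both conclusions of Step 1 hold together with probability at least $1-\beta$.

*Step 3: feasibility and the gap.* Strong convexity of $V_{0,t}$ gives
$$\sum_i\langle\nu_i,\tilde w_i-w_i\rangle=\langle r-\nabla V_{0,t}(\tilde x),\,\tilde x-x\rangle\le V_{0,t}(x)+\frac{\|r\|^2}{2\alpha}\le2\bar V. \tag{23}$$
Since $w_i\in\Xi^\tau$, the $i$th summand is at least $\operatorname{dist}(\tilde w_i,\Xi^\tau)^2/\kappa$. Each such distance is thus at most $\sqrt{2\bar V\kappa}=\tau$, so $\tilde w_i\in\Xi$.

Now put $p=\tau/\tau'=\Delta/(8\bar V)$. For every $v\in\Xi$, the point $(1-p)v+pw_i$ lies in $\Xi^\tau$, because $w_i\in\Xi^{\tau'}$. The projection inequality then gives
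$$(1-p)\langle\nu_i,v-\tilde w_i\rangle\le p\,\langle\nu_i,\tilde w_i-w_i\rangle.$$
By (23), the first sum in (12) is at most $2\bar Vp/(1-p)\le\Delta/2$. By (22), the second term is at most $\Delta/2$. The algorithm accepts. ∎
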